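# Fair LP-based Online Allocation without Nondegeneracy: The Exact Trade-off between Regret and Cumulative Unfairness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online resource allocation with finitely many order types and unknown arrival probabilities. Chen, Li and Ye (2021) measure the *cumulative unfairness* of a policy by the total squared distance from its acceptance probabilities to the analytic center of the fluid optimal set. Under a nondegeneracy assumption, they state bounded regret with $O(\log T)$ unfairness. We remove the assumption and determine what is achievable on every instance. The answer depends on an explicit index $\kappa\ge0$. Among policies with hindsight regret $O(T^\alpha)$, $0\le\alpha<1/2$, the infimum of the coefficient of $\log^2T$ in the unfairness is exactly $(1-2\alpha)^2\kappa$. When $\kappa=0$, bounded regret is compatible with $O(\log T)$ unfairness, and this order is optimal whenever a nontrivial resource constraint binds. One algorithm attains the upper bounds without knowing the distribution, and the lower bounds hold even for policies that know it. We also show that the original assumption does not ensure bounded regret against the fluid benchmark, and we replace it by a necessary and sufficient condition.

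## 1 Introduction

An online allocation system should earn nearly as much as a planner who sees all requests in advance. It should also give identical customers nearly the same chance of service, whenever they arrive. Chen, Li and Ye (2021) formalized the second goal and studied both under a nondegeneracy condition on the underlying linear program (LP). Degeneracy, however, arises naturally when capacity is chosen to match expected demand.

Consider a clinic whose patients are urgent or routine with equal probability, and which has slots for half of them. The fair offline rule admits all urgent patients and no routine ones. Over $T$ arrivals, urgent demand misses its mean by order $\sqrt T$, so the clinic must make that many *exceptions* to the rule. There are two obvious ways to time them.

- The clinic can spread them evenly, following its current forecast. Admission probabilities then stay stable. But an exception cannot be undone when the forecast changes, and reward is lost.
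- The clinic can postpone them until they are certainly needed. This protects the reward, but the last patients face a very different rule from everyone else.

This paper finds the best compromise for an arbitrary network of resources. For the clinic, bounded regret costs an unfairness of $\frac18\log^2T$ to leading order.

### 1.1 Overview of Contributions

We define an index $\kappa$ that measures the variability of the exceptions that optimality forces. It is a Gaussian average of the values of finitely many quadratic programs. Our contributions are as follows.

- **An algorithm for every instance.** For fixed small $\varepsilon>0$ and any $\alpha\in[0,1/2]$, it has hindsight regret $O(T^\alpha)$ and unfairness at most $(1+7\varepsilon)(1-2\alpha)^2\kappa\log^2T+O(\log T)$. The choice $\alpha=0$ gives bounded regret.
- **Matching lower bounds.** The coefficient $(1-2\alpha)^2\kappa$ cannot be improved on any instance. The order $\log T$ cannot be improved when a nontrivial constraint binds and $\alpha<1/2$.
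- **The exact scope of the original guarantee.** The algorithm has bounded fluid regret and $O(\log T)$ unfairness on every instance where any policy has bounded fluid regret. We characterize these instances.

### 1.2 Related Work

**Literature on fair online allocation**

The principle of treating similar individuals similarly is due to Dwork et al. (2012), and Gupta and Kamble (2021) study it over time. Our model, the analytic-center target and the unfairness metric all come from Chen, Li and Ye (2021), the closest earlier work. Other papers use different criteria. Sinclair et al. (2023) trade envy against efficiency, and Balseiro and Xia (2022) optimize fair welfare objectives. Jaillet et al. (2024) obtain individual fairness through grace periods, and En et al. (2026) impose Lipschitz fairness within batches. We know of no earlier lower bound for cumulative unfairness, and of no polylogarithmic upper bound that holds together with bounded regret on all instances.

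**Literature on LP-based revenue management**

Jasin and Kumar (2012) prove bounded regret for re-solving under nondegeneracy. Arlotto and Gurvich (2019), Bumpensanti and Wang (2020), and Vera and Banerjee (2021) remove that condition by comparing with the hindsight optimum. Li, Wang and Zhang (2024) and Li and Zhang (2026) do so with unknown probabilities. Bounded hindsight regret alone is therefore known. Our question is how much unfairness it requires.

| | Regret | Unfairness | Nondegeneracy |
|---|---|---|---|
| Chen, Li and Ye (2021) | Bounded, fluid (see Section 3.2) | $O(\log T)$ | Required |
| Li, Wang and Zhang (2024); Li and Zhang (2026) | Bounded, hindsight | Not studied | Not required |
| This paper, $\kappa=0$ | Bounded, hindsight | $O(\log T)$, optimal order | Not required |
| This paper, $\kappa>0$ | Bounded, hindsight | $\Theta(\log^2T)$, optimal coefficient $\kappa$ | Not required |

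We borrow several tools. Geometric re-solving times appear in Jasin and Kumar (2012), and thresholding in Bumpensanti and Wang (2020). Our regret decomposition is a form of the compensated coupling of Vera and Banerjee (2021). The sensitivity of the analytic center was established by Holder et al. (2001) and applied to fairness by Chen, Li and Ye. Jiang et al. (2025) use safety margins of order $\sqrt{s\log s}$, with $s$ periods left, to obtain $O(\log^2T)$ regret for continuous rewards, and Zhang (2026) shows that rate to be tight. Those two results concern regret, which is bounded in our model.

Section 2 gives the model and the algorithm, and Section 3 states the results. Section 4 proves the theorems. The appendix proves the supporting lemmas and the corollary.

## 2 Model, Performance Metric, and Algorithm

### 2.1 Problem Formulation

There are $m$ resources and $n\ge2$ order types. Accepting an order of type $j$ earns $\mu_j$ and consumes $c_j\in\mathbb R^m$. One order arrives in each of $T$ periods and is accepted or rejected irrevocably. Capacities may never be exceeded.

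**Assumption 1.** (a) Types are i.i.d. with an unknown probability vector $p>0$. (b) The values $\mu_j\in[0,1]$ and $c_j\in[0,1]^m$ are known. (c) The initial capacity is $Tb$, where $b>0$.

This is our only standing assumption. Let $C=(c_1,\dots,c_n)$. For a probability vector $q$, the fluid LP in standard form is
$$
\max\ \mu^\top u^+\quad\text{s.t.}\quad Au:=(Cu^++u^0,\ u^++u^-)=(b,q),\qquad u=(u^+,u^-,u^0)\ge0. \tag{1}
$$
The three blocks record acceptances, rejections and unused capacity. A coordinate $a$ of the first two blocks is an *action*, and $j(a)$ is its type.

For $q>0$, let $u(q)$ be the analytic center of the optimal set. It maximizes $\sum_a\log u_a$ over that set, where the sum omits coordinates that vanish on the whole set. The fair offline solution is $y_j^*=u_j^+(p)/p_j$. Resource $i$ is *binding* if $u_i^0(p)=0$.

### 2.2 Performance Measure

Let $N(t)$ count the arrivals of each type through period $t$, and let $\hat p_t=N(t)/t$. Let $X(t)=(X^+(t),X^-(t),X^0(t))$ record a policy's acceptances, rejections and remaining capacity, so that $AX(t)=(Tb,N(t))$.

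Let $\mathrm{OPT}_D$ be the value of (1) at $p$, and let $\mathrm{OPT}_H$ be $T$ times its value at $\hat p_T$. The hindsight and fluid regrets are
$$
\mathrm{Reg}_T=\mathbb E[\mathrm{OPT}_H-\mu^\top X^+(T)],\qquad
\mathrm{Reg}_T^D=T\,\mathrm{OPT}_D-\mathbb E[\mu^\top X^+(T)].
$$
Let $y_{j,t}$ be the probability of accepting a type-$j$ order in period $t$, given past arrivals and decisions. This is the actual probability, so rejections caused by a lack of capacity count. With $|\cdot|$ the Euclidean norm, the cumulative unfairness is
$$
\mathrm{UF}_T=\mathbb E\sum_{t=1}^T|y_t-y^*|^2 .
$$

### 2.3 An Index of Degeneracy

Let $P$ be the set of actions $a$ with $u_a(p)=0$. We call them *exceptions*. A type is *pinned* if one of its actions is an exception, that is, if $y_j^*\in\{0,1\}$. Otherwise it is *free*. Vectors indexed by $P$ are extended by zeros when needed, and
$$
|z|_p^2=\sum_{a\in P}z_a^2/p_{j(a)}^2 .
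$$

The sets $Q_S=\{q:\operatorname{supp}u(q)=S\}$ partition the open simplex. Interiors, boundaries and hyperplanes are understood relative to the simplex. Call $S$ *solid* if $Q_S$ has nonempty interior. Call a solid $S$ a *cell* if $p$ lies in the closure of $Q_S$.

For solid $S$, Lemma 1 below provides a linear map $H_S$ on $\{\xi:\mathbf 1^\top\xi=0\}$ with $AH_S\xi=(0,\xi)$ and $\operatorname{supp}H_S\xi\subseteq S$. Define
$$
\mathcal W_S=\{w\ge0:\ \operatorname{supp}w\subseteq S\cap P,\ \ w^\top h=0\text{ whenever }Ah=0\text{ and }\operatorname{supp}h\subseteq S\}.
$$
For $q\in Q_S$, a nonzero $w\in\mathcal W_S$ is a weighted count of exceptions that has the same positive value at every optimal solution. These are the exceptions that optimality forces.

Let $G$ be a centered Gaussian vector with covariance $\operatorname{diag}(p)-pp^\top$. Let $\sigma_S(w)$ be the standard deviation of $w^\top H_SG$. For $w\in\mathcal W_S$, it does not depend on the choice of $H_S$. Set
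$$
\kappa_S=\min\{|z|_p^2:\ z\in\mathbb R_+^P,\ \ w^\top z\ge\sigma_S(w)\text{ for all }w\in\mathcal W_S\}. \tag{2}
$$
The minimizer is unique and vanishes outside $S$. Since $\sigma_S$ is a seminorm, it suffices to impose the constraints for the finite set $\mathcal R_S$ of unit vectors on the extreme rays of $\mathcal W_S$.

Finally, define
$$
\nu_S=\mathbb P(p+\delta G\in Q_S\text{ for all small }\delta>0),\qquad
\kappa=\frac18\sum_{\text{cells }S}\nu_S\kappa_S .
$$
By Lemma 1(d), $\kappa>0$ if and only if $\mathcal W_S\ne\{0\}$ for some cell.

### 2.4 An LP-based Algorithm with Reserves

Fix $\varepsilon\in(0,1/20]$ and $\alpha\in[0,1/2]$, and put $\rho=1-\varepsilon$ and $R=T^\alpha$. Let $s_0=\lfloor\varepsilon T\rfloor$ and $s_{k+1}=\lfloor\rho s_k\rfloor$, and let $K=O(\log T)$ be the first index with $s_K=0$. Put $t_k=T-s_k$. Epoch $k<K$ consists of the $d_k=s_k-s_{k+1}\ge\varepsilon s_k$ periods after $t_k$. Define
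$$
F_k=T\hat p_{t_k},\qquad \ell_k=\log(e+s_k/R^2),\qquad
\beta_k=\frac{\sqrt{s_k\ell_k}}{\rho},\qquad \gamma_k=\frac{\sqrt{s_k\log T}}{\rho}.
$$
Thus $F_k$ forecasts the total demand $F_K=N(T)$.

The algorithm keeps a *plan* $W_k$ for the whole horizon and a *commitment* $M_k\in\mathbb R_+^P$. The commitment is the number of exceptions to be made by the end of epoch $k$. The remaining planned exceptions, $W_{k,P}-M_k$, are held in reserve. Plans come from the LP
$$
V(F,M)=\max\{\mu^\top u^+:\ Au=(Tb,F),\ u\ge0,\ u_P\ge M\}, \tag{3}
$$
whose optimal set we denote by $\mathcal O(F,M)$. The constant $\Lambda$ below is fixed in Section 4.1 and does not depend on $p$ or $T$. Maxima of vectors are coordinatewise.

**Algorithm 1 (Fair allocation with reserves).**

1. **Learn.** For $t\le t_0$, use $y_{j,t}=u_j^+(\hat p_{t-1})/\hat p_{j,t-1}$, rounded to a nearest integer if it is within $t^{-1/4}$ of one. Use $y_t=0$ until all types have appeared. In the steps below, replace $P$ by the set of actions that have probability zero under $y_{t_0}$.

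2. **Plan.** Put $M_{-1}=0$ and $U_k=Tu(\hat p_{t_k})$. Let $\tau$ be the first $k<K$ for which the support $S$ of $U_k$ is solid and $\min_{a\in S}U_{k,a}\ge2\Lambda\gamma_k$. At that time fix $S$, and let $z$ solve (2) with $\hat p_{t_\tau}$ replacing $p$ in the norm and the covariance. If there is no such $k$, put $\tau=K$ and $z=0$. At time $t_k$, for $0\le k\le K$:
   - If $k\le\tau$, set $W_k=U_k$ and $M_k=\max\{M_{k-1},W_{k,P}-\Lambda\gamma_k\mathbf 1\}$.
   - If $k>\tau$, let $W_k$ be the point of $\mathcal O(F_k,M_{k-1}+\beta_kz)$ nearest to $W_{k-1}$.
     - If $\operatorname{supp}W_k\subseteq S$, call $k$ *regular* and set $M_k=W_{k,P}-\beta_kz$.
     - Otherwise call $k$ *irregular* and set $M_k=\max\{M_{k-1},W_{k,P}-\Lambda\beta_k\mathbf 1\}$.

3. **Allocate.** Let $v(t)=X_P(t)-X_P(t_0)$ and $\phi_k=(M_k-v(t_k))_+$. During epoch $k<K$:
   - Accept a free type $j$ with probability $(W_{k,j}^+-X_j^+(t_k))/(s_k\hat p_{j,t_k})$, clipped to $[0,1]$.
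   - For a pinned type $j$ with exception $a$, take $a$ with probability $\min\{1,\phi_{k,a}/(d_k\hat p_{j,t_k})\}$ while $v_a<M_{k,a}$, and with probability zero afterwards.

4. **Stop.** Reject all remaining orders once some remaining capacity is below $1$ or some step is undefined.

## 3 Results and Analysis

### 3.1 Main Results

The instance $(\mu,C,b,p)$ is fixed as $T$ grows. Implicit constants may depend on it and on $\varepsilon$.

**Theorem 1.** *Under Assumption 1, Algorithm 1 satisfies*
$$
\mathrm{Reg}_T=O(T^\alpha),\qquad
\mathrm{UF}_T\le(1+7\varepsilon)(1-2\alpha)^2\kappa\log^2T+O(\log T).
$$

**Theorem 2.** *Under Assumption 1, let $0\le\alpha<1/2$. Consider any sequence of policies, possibly depending on $p$, with $\mathrm{Reg}_T=O(T^\alpha)$.*

*(a) We have $\liminf_{T\to\infty}\mathrm{UF}_T/\log^2T\ge(1-2\alpha)^2\kappa$.*

*(b) If some resource is binding, and $b_i<\max_jc_{ij}$ for every binding $i$, then $\mathrm{UF}_T=\Omega(\log T)$.*

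The inequality in (b) only excludes constraints that no policy could violate. Together, the theorems give
$$
\inf_{\text{policies with }\mathrm{Reg}_T=O(T^\alpha)}\ \limsup_{T\to\infty}\frac{\mathrm{UF}_T}{\log^2T}=(1-2\alpha)^2\kappa
$$
on every instance, whether or not $p$ is known. In particular, bounded regret and $O(\log T)$ unfairness are compatible if and only if $\kappa=0$. We do not determine the best coefficient of $\log T$ in that case, or the dependence of the implicit constants on $m$ and $n$.

For the fluid benchmark, we obtain a dichotomy.

**Corollary 1.** *If $\operatorname{supp}u(p)$ is solid, Algorithm 1 with $\alpha=0$ has $\mathrm{Reg}_T^D=O(1)$ and $\mathrm{UF}_T=O(\log T)$. This holds in particular if the dual of (1) at $p$ has a unique solution. If $\operatorname{supp}u(p)$ is not solid, every policy has $\mathrm{Reg}_T^D=\Omega(\sqrt T)$.*

### 3.2 Two Degenerate Examples

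Assumption 2 of Chen, Li and Ye (2021) requires every optimal dual solution to put a positive price on every binding resource. It is neither sufficient nor necessary for $\kappa=0$.

**The clinic.** Take $m=1$, $c_1=c_2=1$, $\mu=(1,\frac12)$, $p=(\frac12,\frac12)$ and $b=\frac12$. Then $y^*=(1,0)$. The optimal dual prices form the interval $[\frac12,1]$, so their assumption holds. However,
$$
T\,\mathrm{OPT}_D-\mathbb E\,\mathrm{OPT}_H=\tfrac12\mathbb E(T/2-N_1(T))_+=\Theta(\sqrt T).
$$
Thus their Theorem 1, which asserts bounded fluid regret, needs a stronger hypothesis than the one stated. Corollary 1 identifies the weakest hypothesis under which any algorithm can have that guarantee.

The example has two cells, corresponding to $q_1>\frac12$ and $q_1<\frac12$. Each forces one kind of exception at rate $|q_1-\frac12|$, so $\sigma_S=\frac12$, $\kappa_S=1$ and $\kappa=\frac18$. By Theorem 2, passing to the hindsight benchmark does not restore the original pair of guarantees. Unfairness $O(\log T)$ rules out regret $O(T^\alpha)$ for every $\alpha<1/2$.

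**A degenerate network with $\kappa=0$.** Take $c_1=(1,0)$, $c_2=(0,1)$, $c_3=(1,1)$, $\mu=(1,1,\frac12)$, uniform $p$ and $b=(\frac12,\frac12)$. Both resources bind and the price vector $(0,\frac12)$ is optimal, so their assumption fails. Near $p$ the optimum is $u^+=(q_1,q_2,\frac12-\max\{q_1,q_2\})$, which uses no exception. Hence $\kappa=0$, and we obtain bounded hindsight regret with $O(\log T)$ unfairness.

### 3.3 Intuition for the Constant

The following heuristic is not used in the proofs. With $s$ periods left, the forecast of a forced exception count has standard deviation about $\sigma\sqrt s$. To keep the expected overshoot below $R$, a policy must hold back about $\sigma\sqrt{s\log(s/R^2)}$ exceptions. It releases them as $s$ decreases, at a rate near $\frac\sigma2\sqrt{\log(s/R^2)/s}$. The squares of these rates sum to about $\frac{\sigma^2}8\log^2(T/R^2)$. Program (2) finds the cheapest reserve that protects all forced counts at once.

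## 4 Technical Analysis

We first show that the plan moves slowly and that the allocation follows it. We then prove the two bounds of Theorem 1, followed by Theorem 2.

Throughout, $T$ is large. The symbols $\lesssim$ and $\gtrsim$ hide constants independent of $T$, $t$ and $k$. The letter $\eta$ denotes a small positive constant that may change between uses.

### 4.1 Setup

**Lemma 1.**

*(a) The map $u(\cdot)$ is Lipschitz on the open simplex.*

*(b) If $Q_S\neq\emptyset$, there is $g_S\ge0$, positive exactly outside $S$, such that $\mu^\top u^++g_S^\top u$ is a linear function of $Au$. Consequently, if (1) or (3) has a feasible point supported in $S$, its optimal points are exactly its feasible points supported in $S$.*

*(c) Each nonempty $Q_S$ is the relative interior of a polytope. If $S$ is solid, the map $H_S$ exists, and $\min_{a\in S}u_a(q)\gtrsim\operatorname{dist}(q,\partial Q_S)$ on $Q_S$.*

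*(d) If $S$ is a cell, then $\operatorname{supp}u(p)\subseteq S$ and $\mathbb P(\hat p_T\in Q_S)\to\nu_S>0$. Also, $\sigma_S(w)>0$ for every nonzero $w\in\mathcal W_S$.*

**Lemma 2.** *There is $L\ge1$, depending only on $(\mu,C,b)$, with the following properties.*

*(a) The maps $u(\cdot)$ and $H_S$ are $L$-Lipschitz, and the vector $z$ of Algorithm 1 has $|z|\le L$.*

*(b) If (3) is feasible at $(F,M)$ and $(F',M')$, each point of $\mathcal O(F,M)$ is within $L(|F-F'|+|M-M'|)$ of $\mathcal O(F',M')$.*

*(c) Let $S$ be solid, $\mathbf 1^\top\xi=0$ and $f\in\mathbb R_+^P$. If $w^\top(H_S\xi+f)\ge0$ for all $w\in\mathcal R_S$, there is $h$ with*
$$
Ah=(0,\xi),\qquad\operatorname{supp}h\subseteq S,\qquad h_P\ge-f,\qquad|h|\le L|\xi|.
$$

Let $\zeta_t=N(t)-N(t-1)-p$. For $t<t'$, the difference $T(\hat p_{t'}-\hat p_t)$ is a linear combination of these bounded, centered, i.i.d. vectors. Its squared coefficients sum to
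$$
T^2(t'-t)/(tt'). \tag{4}
$$
Let $D_k=\sum_{k\le k'<K}|F_{k'+1}-F_{k'}|$ be the remaining variation of the forecast. We have $\sum_{k'\ge k}\sqrt{d_{k'}}\le\sqrt{s_k}/(1-\sqrt\rho)$. Hoeffding's inequality and the triangle inequality for the sub-Gaussian norm therefore give $L_0=L_0(n,\varepsilon)$ such that
$$
\mathbb P(D_k>L_0x\sqrt{s_k})\le2e^{-4x^2}\qquad(x>0). \tag{5}
$$
We fix $\Lambda=L(L_0+L)$ and define the good event
$$
\mathcal A=\{|\hat p_t-p|\le T^{-1/3}\text{ for }t_0-1\le t\le T\}\cap\{D_k\le L_0\gamma_k\text{ for all }k\}.
$$
Then $\mathbb P(\mathcal A^c)\lesssim T^{-3}$, so $\mathcal A^c$ contributes $o(1)$ to both performance measures.

Write $\|Y\|_r=(\mathbb E[|Y|^r\mathbf 1_{\mathcal A}])^{1/r}$. Bounds in this notation hold for every fixed $r\ge1$, with constants depending on $r$. In Sections 4.2–4.4, $X$ and $y_t$ refer to the run of Algorithm 1 in which the capacity test of Step 4 is omitted. Lemma 6(c) accounts for that test.

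### 4.2 Stability of the Plan and the Allocation

**Lemma 3.** *For $t\le t_0$ we have $\|y_t-y^*\|_r\lesssim t^{-1/2}$. Moreover, $\|X_P(t_0)\|_r\lesssim1$, and on $\mathcal A$ Step 1 identifies $P$ correctly.*

**Lemma 4.** *On $\mathcal A$, all steps are defined, (3) is feasible at every $(F_{k'},M_k)$, and the following hold.*

*(a) We have $M_{k-1}\le M_k\le W_{k,P}$, $M_K=W_{K,P}$ and $M_\tau\le U_{K,P}$.*

*(b) If $\tau<K$, then $S$ is a cell and $\hat p_T\in Q_S$. Also, $|z|_p^2\le(1+o(1))\kappa_S$, and $w^\top z\ge\rho^{1/4}\sigma_S(w)$ for $w\in\mathcal W_S$. For all $k\ge\tau$,*
$$
W_k\in\mathcal O(F_k,M_k+\beta_kz),\qquad \min_{a\in S}W_{k,a}\ge LD_k. \tag{6}
$$

*(c) For $k<K$, $|W_{k+1}-W_k|\le L|F_{k+1}-F_k|+L^2(\beta_k-\beta_{k+1})\mathbf 1\{k\text{ is irregular}\}$.*

The next lemma separates the planned release of the reserve from all other changes in the commitment. Put $\beta_{-1}=\beta_0$.

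**Lemma 5.** *We have $\|W_{k+1}-W_k\|_r\lesssim\sqrt{s_k}$ for $k<K$. On $\mathcal A$,*
$$
0\le M_k-M_{k-1}\le(\beta_{k-1}-\beta_k)z+J_k\mathbf 1\qquad(0\le k\le K),
$$
*for nonnegative random variables $J_k$ satisfying*
$$
\|J_k\|_r\lesssim\sqrt{(s_k+1)\log(s_k+2)},\qquad\sum_{k<K}\|J_k\|_2^2/s_k\lesssim\log T.
$$

**Lemma 6.**

*(a) We have $\|(M_{k-1}-v(t_k))_+\|_r\lesssim\sqrt{s_k+1}$. For free $j$ and $t$ in epoch $k$, $\|y_{j,t}-y_j^*\|_r\lesssim s_k^{-1/2}$.*

*(b) We have $\|X^+(T)-W_K^+\|_r\lesssim1$.*

*(c) The capacity test affects $O(1)$ periods in expectation. It therefore changes the regret and the unfairness by $O(1)$.*

### 4.3 Bound for Regret

On $\mathcal A$, Lemma 4 gives $V(F_K,M_\tau)=\mathrm{OPT}_H$ and $V(F_K,M_K)=\mu^\top W_K^+$. By Lemma 6(b,c),
$$
\mathrm{Reg}_T\le O(1)+\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_{\tau<k\le K}\Delta_k\Big],\qquad
\Delta_k=V(F_K,M_{k-1})-V(F_K,M_k).
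$$
For $k>\tau$, the plan $W_k$ belongs to both $\mathcal O(F_k,M_{k-1}+\beta_kz)$ and $\mathcal O(F_k,M_k+\beta_kz)$. Lemma 2(b) gives $\Delta_k\lesssim D_k+\beta_k$. In particular, $\Delta_K=0$.

For $k<K$, let $\mathcal E_k$ be the event that $D_k>L_0\beta_k$, or that
$$
w^\top H_{S'}(F_K-F_k)<-\rho^{1/4}\sigma_{S'}(w)\beta_k
$$
for some cell $S'$ and some $w\in\mathcal R_{S'}$. We claim that $\Delta_k=0$ on $\mathcal A\setminus\mathcal E_k$.

- Suppose $k$ is regular. By Lemma 4(b), Lemma 2(c) applies with $\xi=F_K-F_k$ and $f=\beta_kz$. The resulting vector $W_k+h$ is nonnegative by (6), is supported in $S$, and satisfies $(W_k+h)_P\ge M_k$. By Lemma 1(b), it is optimal for both programs in $\Delta_k$.
- Suppose $k$ is irregular. Lemma 2(b) gives $W'\in\mathcal O(F_K,M_{k-1})$ with $|W'-W_k|\le L(D_k+L\beta_k)\le\Lambda\beta_k$. Then $W'_P\ge M_k$, so the two values again agree.

It remains to bound $\mathbb P(\mathcal E_k)$. We have
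$$
F_K-F_k=\sum_{t>t_k}\zeta_t-\frac{s_k}{t_k}\sum_{t\le t_k}\zeta_t.
$$
Thus $w^\top H_{S'}(F_K-F_k)$ is a sum of independent bounded terms, with variance at most $\sigma_{S'}(w)^2s_k/\rho$. Bernstein's inequality and (5) give
$$
\mathbb P(\mathcal E_k)\lesssim e^{-4\ell_k}+\exp\Big(-\frac{\rho^{-1/2}\ell_k}{2(1+O(\beta_k/s_k))}\Big)\lesssim e^{-(1/2+3\eta)\ell_k}.
$$
The last step uses $\rho^{-1/2}>1$ and the fact that $\beta_k/s_k\to0$ as $s_k\to\infty$, uniformly in $R\ge1$. Hölder's inequality with a large moment of $D_k$ now yields
$$
\mathbb E[(D_k+\beta_k)\mathbf 1_{\mathcal E_k}]\lesssim\beta_ke^{-(1/2+2\eta)\ell_k}\lesssim\sqrt{s_k}\,(e+s_k/R^2)^{-1/2-\eta}.
$$
This is at most $\sqrt{s_k}$ when $s_k\le R^2$, and at most $R(s_k/R^2)^{-\eta}$ otherwise. Since $s_{k+1}\le\rho s_k$, both ranges sum to $O(R)$. This proves the regret bound of Theorem 1.

### 4.4 Bound for Cumulative Unfairness

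The learning periods contribute $O(\log T)$ by Lemma 3. Free types contribute $O(1)$ per epoch by Lemma 6(a), hence $O(\log T)$ in total.

On $\mathcal A$, pinned types contribute at most $(1+o(1))|\phi_k|_p^2/d_k$ in epoch $k$. By Lemma 5,
$$
0\le\phi_k\le(\beta_{k-1}-\beta_k)z+J_k\mathbf 1+(M_{k-1}-v(t_k))_+ .
$$
Apply $(x+x')^2\le(1+\varepsilon)x^2+(1+1/\varepsilon)x'^2$, together with Lemmas 5 and 6. This gives
$$
\mathrm{UF}_T\le(1+\varepsilon+o(1))\,\mathbb E[|z|_p^2\mathbf 1_{\mathcal A}]\sum_{k=1}^{K-1}\frac{(\beta_{k-1}-\beta_k)^2}{d_k}+O(\log T). \tag{7}
$$
By Lemmas 4(b) and 1(d),
$$
\mathbb E[|z|_p^2\mathbf 1_{\mathcal A}]\le(1+o(1))\sum_{\text{cells }S}\kappa_S\,\mathbb P(\hat p_T\in Q_S)=(1+o(1))\,8\kappa .
$$
The error here is multiplicative, so the first term of (7) vanishes when $\kappa=0$.

To evaluate the sum in (7), put $\ell(s)=\log(e+s/R^2)$ and $\beta(s)=\sqrt{s\ell(s)}/\rho$. Since $\ell\ge1$ and $0\le s\ell'\le1$,
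$$
\beta'(s)^2\le\frac{\ell(s)+3}{4\rho^2s}.
$$
Cauchy–Schwarz gives $(\beta_{k-1}-\beta_k)^2\le d_{k-1}\int_{s_k}^{s_{k-1}}\beta'(s)^2ds$. Also, $d_{k-1}/d_k\le\rho^{-2}$ once $s_k$ exceeds a constant, and the other terms sum to $O(1)$. The sum in (7) is therefore at most
$$
\frac1{4\rho^4}\int_1^T\frac{\ell(s)+3}{s}\,ds+O(1)\le\frac{\log^2(T/R^2)}{8\rho^4}+O(\log T).
$$
Finally, $\log(T/R^2)=(1-2\alpha)\log T$, and $(1+\varepsilon)\rho^{-4}<1+7\varepsilon$ for $\varepsilon\le1/20$. This completes the proof of Theorem 1. ∎

### 4.5 Lower Bounds

We now consider arbitrary policies with $\mathrm{Reg}_T\lesssim R=T^\alpha$. We use two classical facts.

- **Hardy's inequality** (Hardy et al. 1952, Theorem 326). For $x_s\ge0$, we have $\sum_ss^{-2}(x_1+\dots+x_s)^2\le4\sum_sx_s^2$.
- **Moderate deviations** (Feller 1971, Section XVI.7). A sum of $s$ bounded, centered, i.i.d. variables of variance $\sigma^2>0$ exceeds $x\sigma\sqrt s$ with probability $\exp(-(1+o(1))x^2/2)$, provided $x\to\infty$ and $x=o(s^{1/6})$.

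**Conditioning on a cell.** Fix $0<\delta<(1-2\alpha)/4$, and let $\bar s=\lfloor T^{1-\delta}\rfloor$ and $\bar t=T-\bar s$. For each cell $S$, define
$$
\mathcal G_S=\{\hat p_{\bar t}\in Q_S,\ \operatorname{dist}(\hat p_{\bar t},\partial Q_S)\ge T^{-1/2-\delta/4}\}.
$$
These events are disjoint. By the central limit theorem, as in Lemma 1(d), $\mathbb P(\mathcal G_S)\to\nu_S$. Write $\mathbb E_S$ for expectation given $\mathcal G_S$.

By (4) and Hoeffding's inequality, $\mathbb P(\mathcal G_S,\ \hat p_T\notin Q_S)\lesssim\exp(-\eta T^{\delta/2})$. The realized regret is always nonnegative, and it equals $g_S^\top X(T)$ when $\hat p_T\in Q_S$. Hence
$$
\mathbb E_S|X_{S^c}(T)|\lesssim R. \tag{8}
$$
Put $x_s=\mathbb E_S|y_{T-s+1}-y^*|$ for $1\le s\le\bar s$. We will bound $x_1+\dots+x_s$ from below, uniformly over
$$
R^2T^\delta\le s\le\bar s. \tag{9}
$$

**Proof of Theorem 2(a).** Fix $w\in\mathcal R_S$. Put $\sigma=\sigma_S(w)>0$ and $Y_t=w^\top H_S(N(t)-tp)$. The vector
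$$
h=X(T)-Tu(p)-H_S(N(T)-Tp)
$$
lies in $\ker A$. It satisfies $h_{S^c}=X_{S^c}(T)$ and $w^\top h=w^\top X(T)-Y_T$. On $\ker A$, the functional $w^\top h$ vanishes whenever $h_{S^c}=0$, so it is a linear function of $h_{S^c}$. By (8),
$$
\mathbb E_S|w^\top X(T)-Y_T|\lesssim R. \tag{10}
$$

Let $Z=Y_{T-s}-w^\top X(T-s)$ be the policy's reserve, and let $Y'=Y_{T-s}-Y_T$. Action counts never decrease, so
$$
(Y'-Z)_+=(w^\top X(T-s)-Y_T)_+\le|w^\top X(T)-Y_T|.
$$
The variable $Y'$ is independent of the history through period $T-s$, which determines $Z$ and $\mathcal G_S$. Jensen's inequality and (10) give
$$
\mathbb E(Y'-\mathbb E_SZ)_+\lesssim R. \tag{11}
$$
Put $\theta=(1-\delta)\sigma\sqrt{s\log(s/R^2)}$. Uniformly over (9), moderate deviations give
$$
\mathbb E(Y'-\theta)_+\ge\sqrt s\,\mathbb P(Y'\ge\theta+\sqrt s)\ge\sqrt s\,(s/R^2)^{-(1-\delta)/2}\ge RT^{\delta^2/2}.
$$
For large $T$, this is compatible with (11) only if $\mathbb E_SZ>\theta$.

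Let $\bar X_s=\mathbb E_S[X_P(T)-X_P(T-s)]\ge0$. By (10) and $\mathbb E_SY'=0$,
$$
w^\top\bar X_s\ge\mathbb E_SZ-O(R)\ge(1-2\delta)\sigma_S(w)\sqrt{s\log(s/R^2)}.
$$
This holds for every $w$ in the finite set $\mathcal R_S$. So $\bar X_s$, divided by $(1-2\delta)\sqrt{s\log(s/R^2)}$, is feasible in (2).

For $a\in P$ and $j=j(a)$, we have $\bar X_{s,a}/p_j=\sum_{t>T-s}\mathbb E_S|y_{j,t}-y_j^*|$. The triangle inequality therefore gives
$$
x_1+\dots+x_s\ge|\bar X_s|_p\ge(1-2\delta)\sqrt{\kappa_S\,s\log(s/R^2)} .
$$
By the inequalities of Jensen and Hardy,
$$
\begin{aligned}
\mathbb E_S\sum_t|y_t-y^*|^2
&\ge\frac{(1-2\delta)^2\kappa_S}{4}\sum_{R^2T^\delta\le s\le\bar s}\frac{\log(s/R^2)}s\\
&=\frac{(1-2\delta)^2\kappa_S}{8}\big[(1-2\alpha-\delta)^2-\delta^2+o(1)\big]\log^2T .
\end{aligned}
$$
Multiply by $\mathbb P(\mathcal G_S)$ and sum over the cells. Letting $T\to\infty$ and then $\delta\to0$ proves (a). ∎

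**Proof of Theorem 2(b).** We first show that some cell omits a slack coordinate. Suppose not. Then for almost every $q$ near $p$, all slacks of $u(q)$ are positive. By optimality, $u(q)$ accepts all orders with positive reward, so $\sum_{j:\mu_j>0}c_{ij}q_j<b_i$ for every $i$. An affine function that is negative almost everywhere near $p$ is negative at $p$. Accepting exactly these types is thus optimal at $p$ and leaves every slack positive. This contradicts the existence of a binding resource.

Fix a cell $S$ that omits the slack of resource $i$. By Lemma 1(d), $i$ is binding. Under $y^*$, its one-period consumption has mean $b_i>0$. The variance is positive, since otherwise $c_{ij}=b_i$ for all $j$.

Generate the decisions of the policy and of the fixed rule $y^*$ from common i.i.d. uniform variables. Let $Y$ be the fixed rule's consumption of resource $i$ in the last $s$ periods, ignoring capacity. Comparing the two consumptions gives
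$$
\mathbb E_S|X_i^0(T-s)-Y|\le\mathbb E_SX_i^0(T)+x_1+\dots+x_s.
$$
By independence and the central limit theorem, the left side is at least $\inf_x\mathbb E|x-Y|\gtrsim\sqrt s$. By (8), the first term on the right is $O(R)=o(\sqrt s)$ over (9). Thus $x_1+\dots+x_s\gtrsim\sqrt s$ throughout that range. Hardy's inequality gives $\sum_sx_s^2\gtrsim\log T$. Since $\nu_S>0$, this proves (b). ∎

## Appendix: Remaining Proofs

### A1 Proof of Lemma 1

(a) This is due to Holder et al. (2001), and we include a short argument. The matrix $A$ has full row rank. For $q>0$, the feasible set of (1) is bounded and contains a positive point. The maximizer of $\mu^\top u^++\theta\sum_a\log u_a$ converges to $u(q)$ as $\theta\downarrow0$ (Ye 1997, Chapter 2).

Differentiating the optimality conditions shows that this maximizer has Jacobian $\Theta A^\top(A\Theta A^\top)^{-1}$ in the right-hand side, where $\Theta=\operatorname{diag}(u)^2$. These matrices are uniformly bounded over positive diagonal $\Theta$ (Stewart 1989). The Lipschitz bound passes to the limit.

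(b) Take $g_S$ to be the slack vector of a strictly complementary dual solution at some $q\in Q_S$. With $Au$ fixed, maximizing reward is the same as minimizing $g_S^\top u\ge0$. This quantity vanishes exactly when $\operatorname{supp}u\subseteq S$.

(c) By (b), $q\in Q_S$ if and only if (1) has a feasible point with support exactly $S$. So $Q_S$ is the image, under $u\mapsto u^++u^-$, of the relative interior of the polytope
$$
\{u\ge0:\ \operatorname{supp}u\subseteq S,\ Cu^++u^0=b,\ \mathbf 1^\top(u^++u^-)=1\}.
$$
It is therefore the relative interior of a polytope. If $S$ is solid, differences of points of $Q_S$ span $\{\xi:\mathbf 1^\top\xi=0\}$, which gives $H_S$.

Fix $q^0\in Q_S$. Write any $q\in Q_S$ as $\theta q^0+(1-\theta)q'$ with $q'\in\partial Q_S$. Then $\theta\ge\operatorname{dist}(q,\partial Q_S)/\sqrt2$. Mixing feasible points supported in $S$ gives an optimal $u'$ at $q$ with $u'\ge\theta u(q^0)$. The first-order condition for the analytic center is $\sum_{a\in S}u'_a/u_a(q)=|S|$. Hence $u_a(q)\ge\theta u_a(q^0)/|S|$.

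(d) The inclusion of supports follows from (a). Near the origin, $Q_S-p$ coincides with a nonempty open polyhedral cone. The Gaussian $G$ is nondegenerate on $\{\xi:\mathbf 1^\top\xi=0\}$. So $\nu_S>0$, and the central limit theorem gives the limit.

For $q\in Q_S$, the vector $u(q)-u(p)-H_S(q-p)$ lies in $\ker A$ and is supported in $S$. Thus $w^\top H_S(q-p)=w^\top u(q)>0$ for nonzero $w\in\mathcal W_S$. It follows that $\sigma_S(w)>0$. ∎

### A2 Proof of Lemma 2

There are finitely many candidates for $P$ and $S$, so it suffices to treat one pair.

(a) Only the bound on $z$ remains. If $z_a>0$, some constraint $w\in\mathcal R_S$ with $w_a>0$ is tight, since otherwise $z_a$ could be decreased. Every multinomial covariance matrix $\operatorname{diag}(q)-qq^\top$ has trace at most one. Hence $z_a\le\|H_S\|_{\mathrm{op}}/w_a$, whichever probability vector is used in (2).

(b) We use the theorem of Mangasarian and Shiau (1987). For an LP with fixed matrix and objective, the optimal set is Lipschitz in Hausdorff distance, over all right-hand sides at which it is nonempty.

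(c) We seek $h=H_S\xi+h'$, where $Ah'=0$, $\operatorname{supp}h'\subseteq S$, and $h\ge-f$ on $S\cap P$. By Farkas' lemma, such an $h'$ exists exactly when $w^\top(H_S\xi+f)\ge0$ for all $w\in\mathcal W_S$. When $\xi$ is replaced by $0$, the system for $h$ has the solution $h=0$. The theorem quoted in (b), with zero objective, gives a solution with $|h|\le L|\xi|$. ∎

### A3 Proof of Lemma 3

Suppose that $t$ exceeds a suitable constant and $|\hat p_{t-1}-p|\le t^{-1/3}$. By Lemma 1(a), the unrounded probabilities are within $O(|\hat p_{t-1}-p|)=o(t^{-1/4})$ of $y^*$. Rounding then makes the pinned coordinates exact and leaves the free ones unchanged. On $\mathcal A$ this applies at $t=t_0$, so $P$ is identified.

The condition fails with probability $O(\exp(-\eta t^{1/3}))$, and $\|\hat p_{t-1}-p\|_r\lesssim t^{-1/2}$. This gives the first bound. Minkowski's inequality gives $\|X_P(t_0)\|_r\lesssim\sum_t\exp(-\eta t^{1/3}/r)\lesssim1$. ∎

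### A4 Proof of Lemma 4

We work on $\mathcal A$. Note that $\beta_k\le\gamma_k$ and that both sequences decrease. Program (3) is feasible at $(F_{k'},M)$ whenever $M\ge0$ and $|M|=O(T^{2/3})$. Indeed, one can accept only the amounts that $M$ requires and reject everything else. Also, $|U_{k,P}|\le LT^{2/3}$, because $u_P(p)=0$.

*Up to $\tau$.* For $k'\le k''$ we have $|U_{k'}-U_{k''}|\le LL_0\gamma_{k'}$. Hence $U_{k',a}-\Lambda\gamma_{k'}\le U_{k'',a}-L\beta_{k''}$. It follows that
$$
M_k\le(U_{k'',P}-L\beta_{k''}\mathbf 1)_+\qquad(k\le\tau,\ k''\ge k). \tag{12}
$$
This proves the inequalities in (a) for $k\le\tau$. Part (c) for $k<\tau$ follows from Lemma 2(a).

*At $\tau<K$.* The set $Q_S$ comes within $T^{-1/3}$ of $p$. There are finitely many supports, so $S$ is a cell for large $T$. The vector $U_\tau+H_S(F_K-F_\tau)$ is positive on $S$ and zero elsewhere, so $\hat p_T\in Q_S$.

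The variance of a function $\psi$ of the type, under a distribution $q$, is $\min_x\sum_jq_j(\psi_j-x)^2$. Replacing $p$ by $\hat p_{t_\tau}$ therefore changes the objective and the right-hand sides of (2) by factors $1+O(T^{-1/3})$. Both claims about $z$ follow.

The definition of $\tau$ and (12) give $M_\tau+\beta_\tau z\le U_{\tau,P}$, since $|z|\le L$ and $z$ vanishes outside $S$. Thus $W_\tau\in\mathcal O(F_\tau,M_\tau+\beta_\tau z)$.

*After $\tau$.* Suppose that $W_k\in\mathcal O(F_k,M_k+\beta_kz)$ and that (c) holds for all earlier indices. Summing (c) gives
$$
|W_k-U_\tau|\le LD_\tau+L^2\beta_\tau\le\Lambda\gamma_\tau.
$$
Hence $\min_{a\in S}W_{k,a}\ge\Lambda\gamma_\tau\ge LD_k$. Also $M_k+\beta_kz\le W_{k,P}=O(T^{2/3})$, so for $k<K$ the next LP is feasible.

If $k$ is irregular, Lemma 2(b) gives (c) directly. Otherwise $W_k$ is supported in $S$, so it also lies in $\mathcal O(F_k,M_k+\beta_{k+1}z)$ by Lemma 1(b). Lemma 2(b) then gives (c) without its second term.

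By construction, $W_{k+1,P}\ge M_k+\beta_{k+1}z$. Since $z\le\Lambda\mathbf 1$, both update rules give
$$
M_k\le M_{k+1}\le W_{k+1,P}-\beta_{k+1}z.
$$
So $W_{k+1}$ remains feasible, and hence optimal, under the lower bound $M_{k+1}+\beta_{k+1}z$. This closes the induction. Finally, $\beta_K=\gamma_K=0$ gives $M_K=W_{K,P}$ in all cases. ∎

### A5 Proof of Lemma 5

*Irregular epochs are rare.* Work on $\mathcal A$, and suppose that $k<K$ is regular or equals $\tau$. We have $\beta_k-\beta_{k+1}\ge(1-\sqrt\rho)\beta_k$. By Lemmas 4(b) and 1(d), $w^\top z\gtrsim1$ for $w\in\mathcal R_S$.

Therefore, if $D_k\le\eta\beta_k$ for a small enough $\eta$, Lemma 2(c) applies with $\xi=F_{k+1}-F_k$ and $f=(\beta_k-\beta_{k+1})z$. By (6), $W_k+h$ is feasible for the next LP. It is supported in $S$, so $k+1$ is regular.

Let $\mathcal I_k$ be the event that some index up to $k$ is irregular. By (5),
$$
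\mathbb P(\mathcal I_k\cap\mathcal A)\le\min\Big\{1,\sum_{k'<k}2e^{-\eta\ell_{k'}}\Big\}\lesssim e^{-\eta\ell_k}.
$$
The last step is a geometric sum if $s_k\ge R^2$, and is trivial otherwise. Hence $\|\beta_k\mathbf 1_{\mathcal I_{k+1}}\|_r\lesssim\sqrt{s_k}$. Lemma 4(c) and (5) now give $\|W_{k+1}-W_k\|_r\lesssim\sqrt{s_k}$.

*The index $\tau$ comes early.* If $\tau>k$, Lemma 1(c) places $\hat p_{t_k}$ within $O(\gamma_k/T)$ of one of finitely many fixed hyperplanes. By the Berry–Esseen theorem, this has probability $O((\gamma_k+1)/\sqrt T)$. Consecutive nonzero $\gamma_k$ are comparable, and $\gamma_0\gtrsim\sqrt T$. Therefore
$$
\mathbb P(\{\tau\ge k\}\cap\mathcal A)\lesssim\gamma_k/\sqrt T\qquad(k<K). \tag{13}
$$
Define $J'_k=\min\{\Lambda\gamma_k,|U_{k,P}|\}\mathbf 1\{\tau\ge k\}$ for $k<K$. Lemma 1(a) gives $\|U_{k,P}\|_r\lesssim\sqrt T$. Using this bound for large $s_k$ and (13) for small $s_k$,
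$$
\sum_{k<K}\frac{\|J'_k\|_2^2}{s_k}\lesssim\sum_{s_k\ge T/\log T}\frac T{s_k}+\log T\sum_{s_k<T/\log T}\sqrt{\frac{s_k\log T}{T}}\lesssim\log T .
$$
Moreover, $\|J'_k\|_r\lesssim\sqrt{s_k\log(s_k+2)}$. For $s_k\ge\sqrt T$ this follows from $J'_k\le\Lambda\gamma_k$. For smaller $s_k$, use in addition that the probability in (13) is $O(T^{-1/5})$.

*The increments.* We have $M_0\le U_{0,P}$. If $k$ and $k+1$ are both regular, then
$$
M_{k+1}-M_k=(W_{k+1}-W_k)_P+(\beta_k-\beta_{k+1})z.
$$
In all other cases, use $M_{k+1}-M_k\le(W_{k+1}-W_k)_P+(W_{k,P}-M_k)$. The last vector is at most $J'_k\mathbf 1$ if $k\le\tau$, and at most $\Lambda\beta_k\mathbf 1$ if $k>\tau$. So we may take
$$
J_0=|U_{0,P}|,\qquad J_{k+1}=|W_{k+1}-W_k|+\Lambda\beta_k\mathbf 1_{\mathcal I_{k+1}}+J'_k .
$$
The claims follow from the bounds above, since $s_k\lesssim s_{k+1}+1$ and $K=O(\log T)$. ∎

### A6 Proof of Lemma 6

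*A recursion.* Suppose that nonnegative random variables satisfy, on $\mathcal A$,
$$
x_{k+1}\le\max\{\rho x_k,\ x_k-\eta s_k\}+\omega_k\qquad(k<K). \tag{14}
$$
Suppose also that $\|x_0\|_r\lesssim\sqrt{s_0}$ and $\|\omega_k\|_r\lesssim\sqrt{s_k}$ for all $r$. We claim that $\|x_k\|_r\lesssim\sqrt{s_k+1}$.

Let $f_0=x_0$ and $f_{k+1}=\rho f_k+\omega_k$. For $k'\le k$ we have $s_{k'}\le\rho^{k'-k}(s_k+1/\varepsilon)$. Minkowski's inequality therefore gives $\|f_k\|_r\lesssim\sqrt{s_k+1}$. The maximum in (14) is nondecreasing and $1$-Lipschitz in $x_k$, so induction gives
$$
x_k\le f_k+\sum_{k'<k}(f_{k'}-\eta s_{k'})_+\le f_k+\sum_{k'<k}\frac{f_{k'}^3}{(\eta s_{k'})^2}.
$$
The last sum has norm $O(\sum_{k'<K}s_{k'}^{-1/2})=O(1)$. This proves the claim.

*(a) Pinned types.* Fix $a\in P$ with type $j$. Put $x_k=(M_{k-1,a}-v_a(t_k))_+$ and $\delta_k=M_{k,a}-M_{k-1,a}$. Then $x_0=0$ and $\phi_{k,a}\le x_k+\delta_k$.

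Let $B_k$ be the number of times $a$ would be taken in epoch $k$ without the cap $v_a<M_{k,a}$. Then $x_{k+1}\le(\phi_{k,a}-B_k)_+$. Given the past, $B_k$ is binomial with $d_k$ trials. On $\mathcal A$, its conditional mean is $\min\{\phi_{k,a},d_kp_j\}+O(d_k|\hat p_{t_k}-p|)$. Thus $\omega'_k=|B_k-\min\{\phi_{k,a},d_kp_j\}|$ satisfies $\|\omega'_k\|_r\lesssim\sqrt{s_k}$.

With $\eta=\varepsilon p_j/2$,
$$
x_{k+1}\le(x_k+\delta_k-d_kp_j)_++\omega'_k\le(x_k-\eta s_k)_++\frac{\delta_k^2}{\eta s_k}+\omega'_k .
$$
By Lemma 5, the middle term has norm $O(\log(s_k+2))=O(\sqrt{s_k})$. So (14) holds.

*(a) Free types.* Fix a free $j$. Put $\psi_k=W_{k,j}^+-X_j^+(t_k)-s_kp_jy_j^*$ and $x_k=|\psi_k|$. Then
$$
\psi_0=(U_{0,j}^+-Tp_jy_j^*)-(X_j^+(t_0)-t_0p_jy_j^*).
$$
Lemmas 1(a) and 3 and Azuma's inequality give $\|x_0\|_r\lesssim\sqrt T$.

Let $\bar y$ be $y_j^*+\psi_k/(s_kp_j)$, clipped to $[0,1]$. On $\mathcal A$, the probability used in epoch $k$ differs from $\bar y$ by $O(|\hat p_{t_k}-p|)$. By Lemma 5 and binomial moment bounds,
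$$
\psi_{k+1}=\psi_k-d_kp_j(\bar y-y_j^*)+\omega'_k,\qquad\|\omega'_k\|_r\lesssim\sqrt{s_k}.
$$
The subtracted term has the sign of $\psi_k$. Since $0<y_j^*<1$, its size lies between $\min\{\varepsilon x_k,\eta s_k\}$ and $x_k$. So (14) holds again, and $\|\psi_k\|_r\lesssim\sqrt{s_k+1}$. The bound on $y_{j,t}$ follows from $|\bar y-y_j^*|\le x_k/(s_kp_j)$.

*(b)* For free types, this is the bound on $\psi_K$. For pinned types, the cap gives $v(T)\le M_K+\mathbf 1$. Part (a) and Lemma 5 give $\|(M_K-v(T))_+\|_r\lesssim1$. Since $M_K=W_{K,P}$, Lemma 3 yields $\|X_P(T)-W_{K,P}\|_r\lesssim1$. The two actions of type $j$ sum to $N_j(T)$ in both $X(T)$ and $W_K$, which proves (b).

*(c)* By part (a) and Lemma 5, $\|y_t-y^*\|_r\lesssim\sqrt{\log(s_k+2)/s_k}$ in epoch $k$. Let $\bar b=Cu^+(p)$. Summing over periods, and using Lemma 3 and Azuma's inequality, we get
$$
\|X^0(T-s)-X^0(T)-s\bar b\|_r\lesssim\sqrt{s\log(s+2)}\qquad(1\le s\le T). \tag{15}
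$$
By (b) and $W_K^0\ge0$, the negative part of $X^0(T)$ has bounded norms.

If $\bar b_i>0$, Markov's inequality with $r=6$ gives $\mathbb P(\{X_i^0(T-s)<1\}\cap\mathcal A)\lesssim s^{-2}$. If $\bar b_i=0$, apply (15) with $s=T$ and use $X_i^0(0)=Tb_i$. This gives $\mathbb P(\{X_i^0(T)<1\}\cap\mathcal A)\lesssim T^{-2}$. Remaining capacity never increases, so the same bound holds at all earlier times.

The runs with and without the capacity test agree until the test is triggered. The expected number of affected periods is therefore at most $\sum_{s=1}^T\mathbb P(\min_iX_i^0(T-s)<1)=O(1)$. ∎

### A7 Proof of Corollary 1

Let $S_0=\operatorname{supp}u(p)$. Let $u^H$ be an optimal hindsight allocation, chosen as $Tu(\hat p_T)$ when $\hat p_T>0$. Since $\mathbb E[Au^H]=T(b,p)$, Lemma 1(b) gives
$$
\mathrm{Reg}_T^D-\mathrm{Reg}_T=\mathbb E[g_{S_0}^\top u^H]. \tag{16}
$$

Suppose $S_0$ is solid. Then $Q_{S_0}$ is an open neighborhood of $p$, so (16) tends to zero by Hoeffding's inequality. Moreover, $S_0$ is the only cell and $S_0\cap P=\emptyset$. Thus $\kappa=0$, and Theorem 1 gives both bounds.

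If the dual solution is unique, the columns of $A$ indexed by $S_0$ have full row rank. Otherwise a strictly complementary dual solution could be perturbed along a left null vector of those columns. Full row rank implies that $S_0$ is solid.

Suppose $S_0$ is not solid. The sets $Q_S$ with $S$ not solid have measure zero, so some cell $S$ exists. By Lemma 1(d), it strictly contains $S_0$. With probability bounded away from zero, $\hat p_T$ lies in $Q_S$ at distance at least $T^{-1/2}$ from its boundary. On that event, Lemma 1(c) gives $u^H_a\gtrsim\sqrt T$ for $a\in S\setminus S_0$. Hence (16) is $\Omega(\sqrt T)$. Since $\mathrm{Reg}_T\ge0$, every policy has $\mathrm{Reg}_T^D=\Omega(\sqrt T)$. ∎
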